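# Lottery Tickets in Deep Networks: Constant Over-Parameterization is Not Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis asserts that a target network can be approximated by pruning a larger one. For ReLU targets of width $d$, depth $l$ and spectral norms at most one, Pensia et al. [1] proved that $O(ld^2\log(dl/\epsilon))$ random weights suffice for error $\epsilon$. Their lower bound concerns a single linear map, and leaves open whether a constant factor over the target's $ld^2$ weights is enough at fixed error. We show that it is not. For all depths from a polynomial to a stretched exponential in $d$, the pruned network must start with $\Omega(ld^2(\log\log l+\log(1/\epsilon)))$ weights, whatever its architecture and initialization. The reason is that a network can store an unbounded number of bits per weight, and expose them at constant scale, even though none of its layers amplifies anything. We also prove a matching upper bound for a class of mostly orthogonal networks that contains our hard instances.

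## 1 Introduction

Frankle and Carbin [2] observed that large networks contain sparse subnetworks that train well. Ramanujan et al. [3] found subnetworks that are accurate with no training at all, inside random networks only a few times larger than the models they match. Malach et al. [4] proved that such subnetworks exist under polynomial over-parameterization. Orseau et al. [5] made the dependence on depth and error logarithmic, and Pensia et al. [1] reduced the whole factor to $O(\log(dl/\epsilon))$.

Pensia et al. also showed that a factor $\log(1/\epsilon)$ is necessary for one linear map. They left deep targets open, noting that this requires understanding how representation power grows with depth. The following question therefore remained:

> *At a fixed accuracy, can every normalized ReLU network be obtained by pruning a network that is only a constant factor larger?*

There is a good reason to expect a positive answer. A mask holds one bit per weight, so a counting lower bound needs targets whose weights each carry many bits. The usual way to build such targets is bit extraction [10], which amplifies low-order digits. When all spectral norms are at most one, nothing is amplified: changing a layer by $\delta$ changes the output by at most $\delta$.

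We get around this with two ideas. First, the low-order digits of different layers form an error-correcting code of constant rate. Two targets that differ in one digit then differ in many, so a nonexpansive decoder can turn many faint signals into one strong signal.

Second, reading a faint digit requires a probe vector that is much longer than the signal it returns. The squared lengths of all the probes add up to far more than that of the input. We recycle the probes, which is possible provided that any two inputs rarely carry probes at the same time.

**Our Contributions:** Our main result answers the question in the negative.

**Theorem 1 (informal).** *Let $d^C\le l\le \exp(d^c)$, and let $\epsilon$ be at most a small absolute constant. A network that can be pruned to $\epsilon$-approximate each target of width $d$, depth $l$ and spectral norms at most one is larger than the target by a factor $\Omega(\log\log l+\log(1/\epsilon))$.*

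The double logarithm is the true order for the kind of network we construct.

**Theorem 2 (informal).** *Suppose that almost all layers of the target are orthogonal, and that on one input their pre-activations are at least $d^{-1/2}/\mathrm{polylog}(l)$ in absolute value. Then a fixed network that is larger by a factor $O(\log\log(dl)+\log(1/\epsilon))$ can be pruned to $\epsilon$-approximate the target.*

Later work on the hypothesis has reduced the depth [6], treated binary and quantized weights [7, 8], and proved lower bounds for neuron pruning [9]. We know of no earlier lower bound for weight pruning whose factor grows with the size of a normalized target at fixed error. Superlinear capacity is known for unnormalized networks [10, 11], and Ou and Bölcskei [12] determine the metric entropy under entrywise weight bounds. Those classes allow thresholds or expansive layers. Goujon [13] and Murari et al. [14] recently proved universality for spectrally normalized networks of unrestricted size. Our Lemma 2 is a quantitative relative of those results for finite sets, with bounded width and no biases.

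**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma$ for the ReLU. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries and Setup

The targets are those of [1]:
$$\mathcal F=\{\mathbf x\mapsto \mathbf W_l\,\sigma(\mathbf W_{l-1}\cdots\sigma(\mathbf W_1\mathbf x)) :\ \mathbf W_i\in\mathbb R^{d\times d},\ \|\mathbf W_i\|\le1\}.$$
Narrower layers are included by padding with zeros. The distance between two functions is $\sup_{\|\mathbf x\|\le1}\|f(\mathbf x)-f'(\mathbf x)\|$.

A *host* is any network with $N$ prunable weights. Its architecture, activations and weight distribution are arbitrary. It *$\epsilon$-covers* a class if, for each $f$ in the class, with probability at least $1/2$ one of its $2^N$ prunings is within $\epsilon$ of $f$.

Besides the Hoeffding and Chernoff inequalities, we use three standard facts [15].

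- **(F1)** If $\mathbf O$ is a uniformly random $D\times D$ orthogonal matrix and $\|\mathbf u\|,\|\mathbf v\|\le1$, then $\mathbb P(|\mathbf u^T\mathbf O\mathbf v|>t/\sqrt D)\le2e^{-t^2/2}$.
- **(F2)** A matrix with at most $D$ rows and columns and independent mean-zero entries in $[-1,1]$ has norm at most $C(\sqrt D+t)$, except with probability $2e^{-t^2}$.
- **(F3)** (Johnson–Lindenstrauss) If $n\ge C\eta^{-2}\log T$, then any $T$ vectors of norm at most one can be placed in $\mathbb R^n$ with their norms unchanged and their inner products changed by at most $\eta$.

## 3 Lower Bound via Error-Correcting Codes

**Theorem 1.** *There are constants $c,C,\epsilon_0>0$ such that the following holds whenever $d\ge C$, $d^C\le l\le\exp(d^c)$ and $0<\epsilon\le\epsilon_0$. The class $\mathcal F$ contains a set $\mathcal P$ with pairwise distances greater than $2\epsilon$ and*
$$\log|\mathcal P|\ \ge\ c\,l d^2\big(\log\log l+\log(1/\epsilon)\big).$$
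*Consequently, every host that $\epsilon$-covers $\mathcal F$ has $\Omega\big(ld^2(\log\log l+\log(1/\epsilon))\big)$ weights.*

The consequence follows by the averaging argument of [1]. Each pruning is within $\epsilon$ of at most one member of $\mathcal P$, so $2^N\ge|\mathcal P|/2$.

**Remark 1.** For $\epsilon\le l^{-\Omega(1)}$, the bound shows that the construction of [1] has optimal size throughout this range of depths. At the top of the range, it shows that a factor $\Omega(\log d)$ is necessary even at constant error.

**Remark 2.** The packing bound applies to every form of compression. No quantizer, codebook or change of architecture describes all of $\mathcal F$ to error $\epsilon_0$ with a bounded number of bits per original weight.

In the proof, $m$ is the power of two with $\frac12\log_2l<m\le\log_2l$, and $n$ is a power of two that is a small constant fraction of $d$. The hypotheses let us assume that $m$ is large and $n\ge m^{140}$. Any polynomial in $d$ and $l$ is $e^{O(m)}$. By padding, we may assume that $d$ is even.

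### 3.1 Single Layer: Projecting onto a Cone

We describe targets as programs acting on a state $\mathbf z\in\mathbb R^D$, where $2D+n=d$. The state is divided into a constant number of *registers*. Some are called *large*, and the others together form the *small part*.

A *cut* is a map
$$\mathbf z\mapsto\mathbf z-\mathbf W^T\sigma(\mathbf W\mathbf z),$$
where $\mathbf W$ has at most $n$ rows and these are orthonormal. It is the projection onto $\{\mathbf W\mathbf z\le0\}$. A row *fires* if its entry of $\mathbf W\mathbf z$ is positive. A *program* is a sequence of cuts and linear maps of norm at most one.

For each of finitely many test inputs, we specify a *nominal state* at every step. The *error* is the sum, over the steps, of the distance from the image of one nominal state to the next nominal state. A program is *tame* if every cut $\mathbf W$ and every nominal state $\mathbf z$ entering it satisfy two conditions:

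1. On a large register of dimension $D'$, the entries of $\mathbf z$ are at most $2/\sqrt{D'}$ in absolute value, and the rows of $\mathbf W$ are multiples of one common sign vector.
2. The small part of $\mathbf z$ and the vector $\mathbf W\mathbf z$ both have norm $O(1/m)$.

**Lemma 1 (Programs are networks).** *Suppose a program has $l-1$ cuts and is tame on at most $l^2$ test inputs. There are $f\in\mathcal F$ and a constant $t$ such that, for each test input $\mathbf z$, the vector $f(\mathbf z,t)$ differs from the final nominal content of a chosen register by at most the error of the program.*

*Proof.* **Step 1: Flattening.** Fix a cut and put $\boldsymbol\Pi=\mathbf I-\mathbf W^T\mathbf W$. By tameness, $\boldsymbol\Pi\mathbf z$ has entries at most $3/\sqrt{D'}$ in absolute value on each large register, and its small part has norm $O(1/m)$. Regard the small part as one register. By (F1) and a union bound over $e^{O(m)}$ events of probability $e^{-\Omega(m^2)}$, some rotation $\mathbf O$ of the small part gives the same entrywise bound there, for all test inputs.

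**Step 2: Passing through the ReLU.** Let $\boldsymbol\beta$ have entries $4/\sqrt{D'}$ on each register of dimension $D'$, and put $t=\|\boldsymbol\beta\|=O(1)$. The map
$$\mathbf J(\mathbf z,y)=\Big(\frac{y\boldsymbol\beta/t+\mathbf O\boldsymbol\Pi\mathbf z}{\sqrt2},\ \frac{y\boldsymbol\beta/t-\mathbf O\boldsymbol\Pi\mathbf z}{\sqrt2},\ -\mathbf W\mathbf z\Big)\tag{1}$$
is a linear isometry into $\mathbb R^d$. For a nominal state and $y=t$, every entry of the first two blocks is at least $1/\sqrt d$. Hence
$$\sigma(\mathbf J(\mathbf z,t))=\mathbf J(\mathbf z-\mathbf W^T\sigma(\mathbf W\mathbf z),\,t).$$

**Step 3: Composing.** Between cuts $i$ and $i+1$, use the weight matrix $\mathbf J_{i+1}(\mathbf A\oplus1)\mathbf J_i^T$, where $\mathbf A$ is the intervening linear map. Treat the two ends in the same way. All these matrices have norm at most one, so the errors add. ∎

### 3.2 Many Layers: Moving Points Without Loss

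**Lemma 2 (Moving a configuration).** *Let $0<\|\mathbf u_i\|=\|\mathbf v_i\|\le1$ for $i\le T$, and suppose that $\langle\mathbf v_i,\mathbf v_j\rangle\ge\langle\mathbf u_i,\mathbf u_j\rangle+\eta$ for all $i\ne j$, where $\eta\in(0,1)$. For $\zeta\in(0,1/2)$, a program with $O(T/(\eta\zeta))$ one-row cuts and one spare register maps each $\mathbf u_i$ to $\mathbf v_i$ with error $O(\zeta)$. Its nominal states have norm $\|\mathbf u_i\|$.*

*Proof.* We follow Alexander's path between two configurations (see [16]), dragging the points by small projections as in the Zeno effect [17]. Put $\mathbf z_i(\theta)=(\mathbf u_i\cos\theta,\mathbf v_i\sin\theta)$. For $i\ne j$ and $\theta\in[\zeta,\pi/2-\zeta]$,
$$\langle\dot{\mathbf z}_i(\theta),\mathbf z_j(\theta)\rangle\ge\eta\sin\theta\cos\theta\ge\eta\zeta/2 .$$
Traverse this interval in equal steps $\Delta\le\eta\zeta/2$. To go from $\theta-\Delta$ to $\theta$, project onto $\{\langle\dot{\mathbf z}_i(\theta),\cdot\rangle\ge0\}$ for $i=1,\dots,T$ in turn.

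For $j\neq i$, this projection fixes both $\mathbf z_j(\theta)$ and $\mathbf z_j(\theta-\Delta)$. Since $\mathbf z_i\perp\dot{\mathbf z}_i$, it sends
$$\mathbf z_i(\theta-\Delta)=\mathbf z_i(\theta)\cos\Delta-\dot{\mathbf z}_i(\theta)\sin\Delta$$
to $\mathbf z_i(\theta)\cos\Delta$. Each step therefore costs error at most $\Delta^2/2$, and each end of the path costs at most $\zeta$. ∎

**Proof Sketch of Theorem 1.** Almost all layers are tables. Each pair of table weights is a point on a circle, which stores $\Omega(\log m)$ bits. A probe tests for one angle and makes a matching neuron fire faintly (Lemma 5).

Inputs take turns in groups to use the tables. After its turn, a group's probes are collapsed onto one direction, which raises inner products only within that group. The groups are then reshuffled. After many turns every pair has gained very little, so Lemma 2 can convert the used probes into fresh ones (Lemma 6).

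Finally, the $m^{45}$ readings form a tensor codeword. Each of its 45 levels is decoded by exhaustive search over $2^{m/2}\le\sqrt l$ words, at a constant loss in amplitude. Appendix A gives the full proof.

## 4 Upper Bound by Rounding

Let $\mu\in(0,1]$ and $\{1,l\}\subseteq X\subseteq[l]$. Define $\mathcal F_{\mu,X}$ to be the set of networks in $\mathcal F$ with two properties:

- $\mathbf W_i$ is orthogonal for every $i\notin X$.
- For some unit vector $\mathbf x^\circ$, all pre-activations in these layers have absolute value at least $\mu/\sqrt d$.

The second condition concerns a single input, and $1/\sqrt d$ is the typical coordinate of a unit vector.

**Theorem 2.** *For $d,l\ge2$ and $\epsilon\in(0,1/2)$, there is a deterministic ReLU host of depth $O(l)$ that $\epsilon$-covers $\mathcal F_{\mu,X}$ and has*
$$O\Big(ld^2\log\frac{\log(dl)}{\epsilon\mu}+|X|\,d^2\log\frac{dl}\epsilon\Big)$$
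*weights.*

**Corollary 1.** *Assume the hypotheses of Theorem 1 with $d$ even, and let $\mu=(\log_2l)^{-22}$. There is a set $X$ with $|X|\le l^{2/3}$ such that the smallest host that $\epsilon$-covers $\mathcal F_{\mu,X}$ has $\Theta\big(ld^2(\log\log l+\log(1/\epsilon))\big)$ weights.*

**Proof Sketch:** In coordinates that rotate with the layers, an orthogonal layer is a projection onto a cone. We round the normals of these cones rather than the original weights. A rounding error then matters only in proportion to how far the corresponding neuron moves the input. Comparing with the trajectory of $\mathbf x^\circ$ bounds the total movement independently of the depth. Appendix B proves both statements.

## 5 Discussion

Constant over-parameterization fails for normalized deep networks, and it fails for every host, random or designed. On the class $\mathcal F_{\mu,X}$ of Corollary 1, the price of depth is exactly of order $\log\log l$.

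The results have three limitations.

- For the whole class $\mathcal F$ at constant error, a gap remains between our factor $\log\log l$ and the factor $\log l$ of [1]. Codes of constant rate with smaller nonexpansive decoders are a natural route to a stronger lower bound.
- The host in Theorem 2 is designed, and we do not know whether a uniformly random host matches it.
- Theorem 1 is asymptotic. It needs $l\ge d^C$, and our value of $\epsilon_0$ is below $10^{-78}$, so it makes no prediction at the sizes used in experiments.

## A Proof of the lower bound

We use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $M$ | $m^3$ | angles on a circle |
| $h$ | $n/(2M)$ | lanes, each returning one symbol per reading |
| $q$ | $m^{20}$ | groups per round |
| $T$ | $qnM$ | types of input |
| $k$ | $m^{45}$ | rounds |
| $a$ | $m^{-13}$ | length of a probe |
| $R$ | $a/(8m^8\sqrt n)$ | value of a firing table row |
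| $s$ | $R\sqrt h$ | displacement caused by one reading |

In particular, $ks^2=1/128$. Fix vectors $\mathbf c_1,\dots,\mathbf c_l\in\{\pm n^{-1/2}\}^n$ with pairwise inner products at most $1/4$. They exist by Hoeffding's inequality.

If a register holds $\rho\mathbf c$, a rotation with an empty register produces $(\sqrt{\rho^2-\rho'^2}\,\mathbf c,\ \rho'\mathbf c)$. We call this *splitting off* a copy of length $\rho'$.

### A.1 Two auxiliary programs

The first program computes a norm by planar reductions, in the spirit of [18].

**Lemma 3 (Computing a norm).** *A program with $O(D^2/\zeta)$ one-row cuts maps each $\mathbf z\in\mathbb R^D$ with $z_1\ge0$ and $\|\mathbf z\|\le1$ to $\|\mathbf z\|\mathbf e_1$, with error $O(\zeta)$. Its nominal states have norm $\|\mathbf z\|$.*

*Proof.* In the plane of $\mathbf e_1$ and $\mathbf e_j$, the point has polar angle in $[-\pi/2,\pi/2]$. Decrease $\theta$ from $\pi/2$ to $0$ in equal steps $\Delta\le\zeta/D$, projecting each time onto $\{z_j\cos\theta\le z_1\sin\theta\}$. A projection either fixes the planar component, or moves it to angle $\theta$ and multiplies its length by at least $\cos\Delta$. Repeat from the other side. This merges coordinate $j$ into coordinate $1$ with error $O(\Delta)$. Do so for every $j>1$. ∎

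**Lemma 4 (Lookup).** *Let $\mathcal U,\mathcal V$ be finite sets of unit vectors, each with pairwise inner products at most $4/5$, and let $\chi:\mathcal U\times\mathcal V\to\{\pm1\}$. A program with $|\mathcal U||\mathcal V|$ one-row cuts maps $\rho(\mathbf u,\mathbf v,1)$ to $\chi(\mathbf u,\mathbf v)\rho/50$ with no error, for every $\rho>0$.*

*Proof.* Add two empty coordinates with basis vectors $\mathbf e_{+1},\mathbf e_{-1}$. For each pair, apply the cut whose row is proportional to
$$\mathbf w=(\mathbf u,\ \mathbf v,\ -9/5,\ -\mathbf e_{\chi(\mathbf u,\mathbf v)}).$$
The input has inner product $\rho/5$ with its own $\mathbf w$, and at most $0$ with the others. Any two of these vectors have inner product at least $81/25-2>0$, so the other rows stay inactive after one fires. Since $\|\mathbf w\|^2=156/25$, the correct extra coordinate ends at $5\rho/156$. Take the difference of the two extra coordinates, divide by $\sqrt2$, and scale down. ∎

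### A.2 Reading a single table

A table uses two large registers, the *address* in $\mathbb R^n$ and the *threshold* in $\mathbb R$. It also uses three small ones: the *probe* $(z_0,\mathbf z_{\rm circ})\in\mathbb R\times(\mathbb R^2)^n$, the *detector* in $\mathbb R^n$, and the *pad* in $\mathbb R^n$. The detector is divided into $h$ lanes of $2M$ coordinates.

Consider a group of $nM$ types, labelled by the pairs $(j,\phi)$ with $j\in[n]$ and $\phi\in[0,2\pi)$ a multiple of $2\pi/M$. The type $x$ with label $(j,\phi)$ has a unit probe vector $\mathbf p_x$. Its coordinate $z_0$ is $1/\sqrt2$, its $j$-th pair is $(\cos\phi,\sin\phi)/\sqrt2$, and its other pairs vanish. Note that $\langle\mathbf p_x,\mathbf p_{x'}\rangle\ge0$.

There are $A\le l$ addresses. Each triple of an address, a type and a lane has an independent uniform *symbol* in $[m]$. Fix $\rho\in[1/2,1]$ and $\tau\in[1,2]$, and consider two kinds of state.

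- A *present* state has address $\rho\mathbf c_\alpha$, threshold $\tau$, probe $a\mathbf p_x$, and zero detector and pad.
- An *absent* state has address $\rho'\mathbf c_\alpha$ with $0\le\rho'\le\rho$, threshold in $[\tau,2]$, a nonnegative detector, and zero probe and pad.

**Lemma 5 (Reading).** *There is a random sequence of $A$ cuts, each with $n$ rows, for which the following holds with probability $1-e^{-\Omega(m^2)}$. Every absent state is unchanged. Every present state ends with:*

- *address $(\rho-2s^2/\rho)\mathbf c_\alpha$ and threshold $\tau+3s^2/\tau$;*
- *in lane $i$ of the detector, $R/2$ times a basis vector whose index determines the symbol of $(\alpha,x,i)$;*
- *probe $a\mathbf p_x+\mathbf g$, where $\|\mathbf g\|^2=O(s^2/m)$ and $\|a\mathbf p_x+\mathbf g\|^2=a^2-4s^2+\|\mathbf g\|^2$.*

*Proof.* **Step 1: Storing the symbols.** Each address $\alpha$ gets one cut. Its rows, and the detector coordinates, are indexed by $(i,v,o)\in[h]\times[m]\times[2m^2]$.

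Fix $i$ and $j$. Assign the $M$ types $(j,\phi)$ to distinct rows $(i,v,o)$, uniformly at random subject to $v$ being the type's symbol. This is possible unless some symbol occurs more than $2m^2$ times, which has probability at most $me^{-m^2/3}$. In that case assign nothing and declare failure.

Define $\mathbf H_\alpha\in\mathbb R^{n\times2n}$ as follows. The $j$-th pair of a row is $(\cos\phi,\sin\phi)$ if $(j,\phi)$ is assigned to that row, and zero otherwise. Pairs with different $(\alpha,i,j)$ are independent. Each has mean zero, since its law is invariant under rotation by $2\pi/M$.

Splitting by $(v,o)$ and by position within a pair gives $4M$ submatrices with independent entries. By (F2), $\|\mathbf H_\alpha\|\le C\sqrt{Mn}$ except with probability $e^{-\Omega(n)}$.

**Step 2: The cut.** Define $\mathbf W_0$ by
$$\mathbf W_0\mathbf z=\frac{\mathbf H_\alpha\mathbf z_{\rm circ}-z_0\mathbf 1}{m^2\sqrt n}+R\Big(\frac{2\sqrt2\,z_0}{a}+\frac{2\langle\mathbf c_\alpha,\mathbf z_{\rm addr}\rangle}{\rho}-\frac{3z_{\rm thr}}{\tau}\Big)\mathbf 1-\frac{\mathbf z_{\rm det}}2 .\tag{2}$$
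Then $\|\mathbf W_0\|\le1/2+O(m^{-1/2})<1$. Put
$$\mathbf W\mathbf z=\mathbf W_0\mathbf z+(\mathbf I-\mathbf W_0\mathbf W_0^T)^{1/2}\,\mathbf O_\alpha\,\mathbf z_{\rm pad},$$
where $\mathbf O_\alpha$ is an independent, uniformly random orthogonal matrix. The rows of $\mathbf W$ are orthonormal.

**Step 3: Which rows fire.** On an absent state, every entry of $\mathbf W\mathbf z$ is at most $-R$.

On a present state, the first term of (2) vanishes on the $h$ rows assigned to its type. On every other row it is at most
$$-\frac{a\,(1-\cos(2\pi/M))}{m^2\sqrt{2n}}\le-\frac{8a}{m^8\sqrt{2n}}<-2R .$$
The second term equals $R$ at the state's own address, and is at most $-R/2$ at every other address.

So nothing fires until the state meets its own cut. There exactly $h$ rows fire, one in each lane, and each has value $R$. The state moves by $-R$ times the sum of these rows, which gives the stated address, threshold and detector. The pad has norm at most $s$.

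The change $\mathbf g=(g_0,\mathbf g_{\rm circ})$ in the probe satisfies $\|\mathbf g\|\le Cs/\sqrt m$, by the bound on $\|\mathbf H_\alpha\|$. The probe part of each firing row has inner product $2R$ with $a\mathbf p_x$. Hence $\langle a\mathbf p_x,\mathbf g\rangle=-2s^2$, which gives the norm identity.

**Step 4: Later cuts stay inactive.** Consider a row of a later cut. The changes in the address, threshold and detector preserve the bound $-R/2$. So does $g_0$: all rows have the same coefficient on $z_0$, and $g_0$ has the opposite sign.

The later cut is independent of the current state. By Hoeffding's inequality and (F1), except with probability $4e^{-m^2/2}$, the contributions of $\mathbf g_{\rm circ}$ and the pad total at most
$$\frac{m\|\mathbf g\|}{m^2\sqrt n}+\frac{ms}{\sqrt n}=O\Big(\frac R{\sqrt m}\Big)<\frac R2 .$$
A union bound over the $e^{O(m)}$ states and rows completes the proof. ∎

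### A.3 Recycling the probes

Put $E=m^{22}$. There are $E$ partitions of the $T$ types into $q$ equal groups such that any two types share a group at most $2m^2$ times. Indeed, for independent random partitions, a given pair violates this with probability at most $e^{-m^2/3}$.

The $k$ *rounds* cycle through these partitions, and one full cycle is an *epoch*. A round consists of $q$ *turns*, one for each group, and each turn has its own table. We add a large *type* register, and a small register in $\mathbb R^n$ called the *battery*.

**Lemma 6 (Recycling).** *Start with address $\mathbf c_\alpha$, type register $\mathbf c_x$ and threshold $1$, and assume that the conclusion of Lemma 5 holds for every table. With $d^{O(1)}$ further cuts and total error $O(1/m)$, we can arrange that the nominal state is present in the turns of the groups containing $x$, and absent in all other turns. The detector is assumed to be emptied after each round.*

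*Proof.* **Step 1: Address and threshold.** Every input reads exactly once per round. The tables of round $r$ therefore use the parameters given by $\rho_1=\tau_1=1$ and
$$\rho_{r+1}=\rho_r-2s^2/\rho_r,\qquad \tau_{r+1}=\tau_r+3s^2/\tau_r .$$
Since $ks^2=1/128$, these stay in $[1/2,1]$ and $[1,2]$ respectively.

**Step 2: Cleaning a probe.** After each table, erase the pad and apply Lemma 3 to the probe. Put $a'=\sqrt{a^2-4s^2}$. For a present input, the probe is now $(a'+\xi)\mathbf e_0$, where $\mathbf e_0$ is the direction of $z_0$ and $0\le\xi\le\|\mathbf g\|^2/a$.

Next project onto $\{z_0\le\kappa z_{\rm thr}\}$, where $\kappa=a'/\tau_{r+1}\le a$. This fixes the absent states. It takes $(z_0,z_{\rm thr})=(a'+\xi,\tau_{r+1})$ to within $\kappa\xi=O(s^2/m)$ of $(a',\tau_{r+1})$, which we declare nominal. Over all rounds these errors total $O(ks^2/m)=O(1/m)$. The nominal probe $a'\mathbf e_0$ no longer depends on the table.

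**Step 3: Battery states.** We use $m^2$ batteries in succession, each for $m^{43}$ rounds. A new one is made by erasing the old one and splitting off $\mathbf c_x/m$ from the type register.

Put $\eta=m^{-66}$. We maintain a level $\gamma$, which equals $m^{-2}/4$ for a new battery. Let $\nu(x,x')$ count the completed turns of the current epoch whose group contains both $x$ and $x'$. After each move described in Step 4, the battery vectors $\mathbf b_x$ will satisfy
$$|\langle\mathbf b_x,\mathbf b_{x'}\rangle-\gamma-a^2\nu(x,x')|\le\eta\qquad(x\ne x').\tag{3}$$
The squared norm of $\mathbf b_x$ will be $m^{-2}$, less $4s^2$ for each completed turn of $x$ on this battery, less a further $a^2$ while $x$ holds a probe. This is always at least $0.9\,m^{-2}$.

Such vectors exist whenever $\gamma\le m^{-2}/2$. In a space of large dimension, give $x$ a component $\sqrt\gamma$ along a common direction. Give it a component $a$ along one new direction for each completed turn of the epoch that contained it. These components have total squared length at most $\gamma+Ea^2<0.9\,m^{-2}$, so a private direction can supply the rest of the norm. Then apply (F3), using $n\ge m^{140}$.

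**Step 4: The moves.** We apply Lemma 2 to the battery and probe together, at three kinds of moment.

- *Before a table.* Raise $\gamma$ by $3\eta$, and give each member $x$ of the group its probe $a\mathbf p_x$. The probes add nonnegative terms to the inner products.
- *After cleaning.* Raise $\gamma$ by $3\eta$, remove the probes $a'\mathbf e_0$, and count the turn as completed. A pair within the group loses $a'^2$ and gains $a^2$.
- *After an epoch.* Raise $\gamma$ by $3\eta+2m^2a^2$, and reset $\nu$ to zero. Before the reset, $\nu\le2m^2$.

In each case the norms are preserved. By (3), the inner product of any two distinct types rises by at least $\eta$. Only the upper bound in (3) is needed for the starting configuration, and a new battery satisfies it. So Lemma 2 applies.

One battery sees at most $3m^{63}$ moves and $m^{21}$ epochs. Therefore
$$\gamma\le m^{-2}/4+9m^{-3}+2m^{-3}\le m^{-2}/2,$$
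as Step 3 requires. Lemmas 2 and 3 are used at most $4kq=4m^{65}$ times in total, so $\zeta=m^{-70}$ gives the stated error and number of cuts. ∎

### A.4 Proof of Theorem 1

**Step 1: Encoding.** By the Gilbert–Varshamov bound, there is a binary linear code $\mathcal C$ of length $m$, dimension $m/2$ and distance at least $m/10$. We may assume that no coordinate vanishes identically. Written as unit sign vectors, its words have pairwise inner products at most $4/5$.

Index the rounds by $[m]^{45}$, with the first index varying fastest. The tensor code $\mathcal C^{\otimes45}$ consists of the arrays whose axis-parallel lines all lie in $\mathcal C$. It has dimension $k/2^{45}$.

Let $A=\lfloor l/(2kq)\rfloor$. For every address, type, lane and bit position $b\le\log_2m$, draw an independent uniform word of $\mathcal C^{\otimes45}$. Its $r$-th entry is the $b$-th bit of the corresponding symbol in round $r$. Within one table the symbols are independent and uniform. So, with probability at least $1/2$, the conclusion of Lemma 5 holds for all $kq$ tables.

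**Step 2: Decoding.** We decode one axis at a time as the symbols arrive. Tensor codes are used in a similar way for stream decoding in [19].

A *query* is a tuple $\omega=(b,\omega_1,\dots,\omega_{45})$, which we identify with an index in $[l]$. We add the following large registers:

- one that initially holds $\mathbf c_\omega$;
- one that initially holds the scalar $1$;
- 45 buffers in $\mathbb R^{h\times m}$;
- an output in $\mathbb R^h$.

The test inputs are indexed by $(\alpha,x,\omega)$. There are at most $l^2$ of them, and they have norm $O(1)$.

Put $\lambda_j=(R/2)\,m^{j/2}\,50^{-j}$ for $0\le j\le45$. A *level-$j$ lookup* moves a vector of length $\lambda_j$ into a small workspace. It splits off copies of the query and of the scalar with the same length, applies Lemma 4, and erases everything in the workspace except the result $\pm\lambda_j/50$.

After each round, a level-0 lookup empties each detector lane and appends the $b$-th bit of its symbol to that lane of buffer 1. When a lane of buffer $j$ is full, it holds a word of $\mathcal C$ with Euclidean length $\lambda_j$. A level-$j$ lookup then empties it and appends its $\omega_j$-th entry to buffer $j+1$, or to the output if $j=45$.

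The copies split off from each of the two source registers have total squared length
$$\sum_{j=0}^{45}h\,m^{45-j}\lambda_j^2=\frac{ks^2}4\sum_{j=0}^{45}2500^{-j}<1,$$
so those registers suffice. In each lane, the output holds entry $(\omega_1,\dots,\omega_{45})$ of the requested tensor codeword. It appears as $\pm\Delta_0/\sqrt h$, where $\Delta_0=50^{-46}/(2\sqrt{128})$ is an absolute constant.

**Step 3: Compiling.** The tables use $kqA\le l/2$ cuts. All other parts use at most $2^{m/2}d^{O(1)}\le\sqrt l\,d^{O(1)}$ cuts. For $l\ge d^C$ the total is less than $l-1$. We reach exactly $l-1$ by repeating the last table cut in place, which changes no state.

The program is tame, for the following reasons.

- Buffer entries are at most $(hm)^{-1/2}$ in absolute value, and output entries are at most $h^{-1/2}$. The other large registers hold scalars in $[0,2]$ or multiples of sign vectors with length at most one.
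- The battery, probe, detector and pad have norm $O(1/m)$. So does the workspace, because $\lambda_j\le h^{-1/2}$.
- Only the table cuts and the projection in Step 2 of Lemma 6 involve large registers. They do so through multiples of $\mathbf c_\alpha$ and through the threshold, which contribute $O(R\sqrt n+a)$ to $\|\mathbf W\mathbf z\|$.

Lemma 1 now gives a network in $\mathcal F$ with error $O(1/m)$ on every test input.

**Step 4: Packing at constant error.** Restrict the queries to an information set of the tensor code. The output signs then form a uniformly random string of length
$$\Lambda=A\,T\,h\,\frac k{2^{45}}\log_2m\ \ge\ 2^{-48}\,l\,n^2\log_2m .$$
The construction succeeds with probability at least $1/2$, so at least half of all strings are realized by networks in $\mathcal F$. A Hamming ball of radius $\Lambda/4$ contains at most a fraction $e^{-\Lambda/8}$ of the strings. We can therefore choose $e^{\Lambda/8}/2$ realized strings with pairwise distances at least $\Lambda/4$.

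For any two of the corresponding networks, some test input gives different signs in at least $h/4$ lanes. Their outputs on that input differ by at least $\Delta_0-O(1/m)$. By positive homogeneity, we may rescale the input into the unit ball. The networks are then at distance greater than $2\epsilon_0$, for an absolute constant $\epsilon_0$.

This proves $\log|\mathcal P|\ge c\,ld^2\log m$, which is the theorem when $\epsilon\ge m^{-50}$.

**Step 5: Packing at small error.** Let $\epsilon<m^{-50}$. Use a single table with $l-1$ addresses and $\rho=\tau=1$. The test inputs are the present states, and the output is the detector.

Multiply each assigned pair of $\mathbf H_\alpha$ by $1-\sqrt2\,\xi/(8m^6)$, where the numbers $\xi$ are independent and uniform on $[0,1/2]$. An assigned row now fires with value $R(1-\xi)$. The estimates in Lemma 5 showing that no other row fires are unchanged. So, with probability at least $1/2$, we obtain a network whose outputs are exactly the numbers $R(1-\xi)/2$, in the assigned positions.

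Condition on the assignments. The $(l-1)nM$ prescribed output vectors are then independent, and each is uniform on an $h$-dimensional cube of side $R/4$. An $h$-dimensional ball of radius $C\epsilon$ has volume at most $(C'\epsilon/\sqrt h)^h$. Hence, for any fixed function, the probability that the construction succeeds and lands within $2\epsilon$ of it is at most
$$(C\epsilon/s)^{(l-1)nMh}\le\epsilon^{(l-1)n^2/4}.$$
The $2\epsilon$-balls around a maximal separated set $\mathcal P$ of these networks cover all successful outcomes. Thus $|\mathcal P|\ge\frac12\epsilon^{-(l-1)n^2/4}$. Since $\log(1/\epsilon)\ge\log m$, the theorem follows. ∎

## B Proof of the upper bound

### B.1 Proof of Theorem 2

**Step 1: Rotating coordinates.** For an orthogonal matrix $\mathbf O$, put $\mathbf Q_i=\mathbf O$ if $i\in X$, and $\mathbf Q_i=\mathbf W_i\mathbf Q_{i-1}$ otherwise. By (F1), we can choose $\mathbf O$ so that all entries of all the $\mathbf Q_i$ are $O(\sqrt{\log(dl)/d})$.

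Write the activation of hidden layer $i$ as $\mathbf Q_i\mathbf z_i$. For $i\notin X$, the pre-activation is $\mathbf Q_i\mathbf z_{i-1}$, and
$$\mathbf z_i=\mathbf z_{i-1}+\mathbf Q_i^T\sigma(-\mathbf Q_i\mathbf z_{i-1}).\tag{4}$$
The layers in $X$ are 1-Lipschitz and fix the origin. We keep them exact until Step 6.

**Step 2: Rounding.** Put
$$\theta=\epsilon^2/1000,\qquad b=\mu/\sqrt d,\qquad\delta=c\,\epsilon^3\mu/\sqrt{\log(dl)}.$$
Round the entries of each $\mathbf Q_i$ in (4) to adjacent multiples of $\delta/\sqrt d$, independently and without bias. Call the result $\tilde{\mathbf Q}_i=\mathbf Q_i+\mathbf E_i$, and use it in both places in (4).

By (F2), with probability at least $0.9$, all $\|\mathbf E_i\|\le\theta$, so that $\|\tilde{\mathbf Q}_i\|^2\le1+3\theta$. Each rounded step is then a unit gradient step on a convex function with 2-Lipschitz gradient. It is therefore 1-Lipschitz (see [20]).

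**Step 3: One layer.** Drop the index $i$. Consider an exact step and a rounded step:
$$\mathbf z'=\mathbf z+\mathbf Q^T\mathbf u,\quad\mathbf u=\sigma(-\mathbf Q\mathbf z),\qquad\qquad\mathbf y'=\mathbf y+\tilde{\mathbf Q}^T\mathbf v,\quad\mathbf v=\sigma(-\tilde{\mathbf Q}\mathbf y).$$
We have $\mathbf v^T\tilde{\mathbf Q}\mathbf y=-\|\mathbf v\|^2$ and $\mathbf Q\mathbf z'=\sigma(\mathbf Q\mathbf z)$. Hence
$$\|\mathbf y'-\mathbf z'\|^2\le\|\mathbf y-\mathbf z'\|^2-(1-3\theta)\|\mathbf v\|^2-2\mathbf v^T\sigma(\mathbf Q\mathbf z)-2\mathbf v^T\mathbf E\mathbf z'.$$
We also have $\mathbf u^T\mathbf Q\mathbf z=-\|\mathbf u\|^2$, and $-\mathbf Q\mathbf y\le\mathbf v+\mathbf E\mathbf y$ entrywise. Hence
$$\|\mathbf y-\mathbf z'\|^2\le\|\mathbf y-\mathbf z\|^2-\|\mathbf u\|^2+2\mathbf u^T\mathbf v+2\mathbf u^T\mathbf E\mathbf y .$$
Adding the two inequalities and discarding $-\|\mathbf u-\mathbf v\|^2$ gives
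$$\|\mathbf y'-\mathbf z'\|^2\le\|\mathbf y-\mathbf z\|^2+3\theta\|\mathbf v\|^2-2\mathbf v^T\sigma(\mathbf Q\mathbf z)+2\mathbf u^T\mathbf E\mathbf y-2\mathbf v^T\mathbf E\mathbf z'.\tag{5}$$

Taking $\mathbf z=0$ in the first inequality shows that rounded trajectories starting in the unit ball stay there and satisfy $\sum_i\|\mathbf v_i\|^2\le2$. Exact trajectories likewise satisfy $\sum_i\|\mathbf u_i\|^2\le1$. Here and below, sums run over $i\notin X$.

**Step 4: Large rounding errors are rare.** Let $\mathbf w_i$ be vectors of norm at most one that depend only on the roundings before layer $i$. Put $\mathbf r_i=\sigma(|\mathbf E_i\mathbf w_i|-\theta b\mathbf 1)$ and $L=\theta\mu/\delta$.

Given the earlier roundings, the entries of $\mathbf r_i\sqrt d/\delta$ are independent. By Hoeffding's inequality, each such entry $Y$ has $\mathbb P(Y>t)\le2e^{-2L^2}e^{-2t^2}$ for $t\ge0$. Therefore
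$$\mathbb Ee^{Y^2}\le1+2e^{-2L^2}\le1+1/l.$$
Multiplying over at most $ld$ entries and applying Markov's inequality gives
$$\mathbb P\Big(\sum_i\|\mathbf r_i\|^2>\theta^2\Big)\le\exp(d-d\theta^2/\delta^2).$$
Outside this event, Cauchy–Schwarz shows that all vectors $\mathbf a_i$ satisfy
$$\sum_i|\mathbf a_i^T\mathbf E_i\mathbf w_i|\le\theta b\sum_i\|\mathbf a_i\|_1+\theta\Big(\sum_i\|\mathbf a_i\|^2\Big)^{1/2}.\tag{6}$$

Take an $\epsilon/6$-net of the unit ball with at most $(18/\epsilon)^d$ points. Let $\mathbf z_i^\circ$ be the exact trajectory of $\mathbf x^\circ$. For each net point, let $\mathbf z_i$ and $\mathbf y_i$ be its exact and rounded trajectories.

Apply the bound with $\mathbf w_i=\mathbf z_i^\circ$, with $\mathbf w_i=\mathbf z_i$, and with $\mathbf w_i=\mathbf y_{i-1}$, replacing the last by zero if it leaves the unit ball. For small $c$, a union bound gives a rounding for which all $\|\mathbf E_i\|\le\theta$ and (6) holds in all these cases. Fix such a rounding.

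**Step 5: The total movement is bounded.** This step adapts the interior-point estimate for sweeping processes [21]. Fix a net point and put $V=b\sum_i\|\mathbf v_i\|_1$. Let $\mathbf u_i^\circ=\sigma(-\mathbf Q_i\mathbf z_{i-1}^\circ)$.

Every nonzero entry of $\mathbf u_i^\circ$ is at least $b$, so $b\sum_i\|\mathbf u_i^\circ\|_1\le1$. Sum (5) for the pair $(\mathbf y,\mathbf z^\circ)$, whose initial squared distance is at most $4$. With (6), this gives
$$\sum_i\mathbf v_i^T\sigma(\mathbf Q_i\mathbf z^\circ_{i-1})\le2+7\theta+\theta V .$$
The hypothesis on $\mathbf x^\circ$ says that $b\mathbf 1\le\sigma(\mathbf Q_i\mathbf z_{i-1}^\circ)+\mathbf u_i^\circ$ entrywise. Hence $V\le2+7\theta+\theta V+\sqrt2$, and so $V\le4$. The same argument with $\mathbf E_i=0$ gives $b\sum_i\|\mathbf u_i\|_1\le4$.

Now sum (5) for the pair $(\mathbf y,\mathbf z)$, which start at the same point. By (6), the squared output error is at most
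$$6\theta+2\theta(4+1)+2\theta(4+\sqrt2)\le27\theta\le(\epsilon/6)^2 .$$
Both networks are 1-Lipschitz, so the error on the whole unit ball is at most $\epsilon/2$.

**Step 6: The host.** In the rotating coordinates, each layer in $X$ involves at most two matrices of norm at most one. Replace each by a matrix of norm at most one, within $\epsilon/(4l)$ of it, whose entries lie on a fixed grid and have $O(\log(dl/\epsilon))$ bits. This adds error at most $\epsilon/2$.

By Step 1, the entries of $\tilde{\mathbf Q}_i$ are integer multiples of $\delta/\sqrt d$, with integers of $O\big(\log\frac{\log(dl)}{\epsilon\mu}\big)$ bits.

Every $d\times d$ matrix of $B$-bit multiples of a fixed step can be obtained by pruning one fixed block with $O(d^2B)$ weights. The block makes the $2B$ copies $\pm2^jx_i$ of each input coordinate, and joins each copy to each output with weight equal to the step. The mask selects the binary expansions.

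Signed values, and the identity term in (4), are carried exactly by the pairs $(\sigma(x),\sigma(-x))$, as in [1]. Concatenating the blocks gives a host that does not depend on the target and has the stated size and depth. ∎

### B.2 Proof of Corollary 1

Let $X$ consist of $1$, $l$, and every layer of the program in Steps 1–3 of Appendix A.4 other than the table cuts that directly follow a table cut. This set does not depend on the symbols, and
$$|X|\le kq+\sqrt l\,d^{O(1)}\le l^{2/3}.$$
We check that both families of networks in Appendix A.4 lie in $\mathcal F_{\mu,X}$.

Outside $X$, the weight matrix is a partial isometry $\mathbf J_{i}\mathbf J_{i-1}^T$. Extend it to an orthogonal matrix. This does not change its action on nominal states, so Lemma 1 still applies.

Add one more test input, with threshold $1$ and all other registers zero. Every operation fixes this state, and the program remains tame. At a table cut, the first two blocks of (1) have entries at least $1/\sqrt d$. By (2), the third block has entries $3R/\tau\ge R$. The three blocks fill all $2D+n=d$ neurons.

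After this input is normalized, all these pre-activations are at least $cR\ge m^{-22}/\sqrt d\ge\mu/\sqrt d$. The packings of Theorem 1 therefore lie in $\mathcal F_{\mu,X}$, which proves the lower bound. Theorem 2 gives the matching upper bound. ∎
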